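# Offline Contextual Bandits With Guarantees: The Price of Holding Out Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged bandit data can be certified on the data that produced it, or on a held-out set. We determine how much the first option can save. Suppose that costs carry $b$ bits and that importance weights are at most $\omega$. We prove that any improvement certified from $n$ interactions, by any method, can be matched to fixed accuracy by held-out validation with $O(\min\{n^2b,\ n+\sqrt{n\omega}\})$ interactions. For all $\omega\ge n$ this is tight up to a factor $\log^2 n$, and up to constants when $b\ge6\log_2n$. The worst-case price of holding out is thus essentially quadratic for binary costs, and unbounded for real-valued costs. The standard PAC-Bayesian off-policy bounds obey the same lower bound, whatever their prior. The savings are attained by a new certificate for a policy that replays past successes. It needs no reward model and contains neither importance weights nor a KL term.

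## 1 Introduction

Before replacing a decision system, one wants evidence that its successor is better. In offline contextual bandits this evidence must come from the log of the current system. The usual practice is to learn on one part of the log and validate on another (Thomas et al., 2015).

Sakhi, Alquier and Chopin (2023), hereafter SAC, criticize held-out sets, in part for wasting data. They learn and certify on the whole log by minimizing a PAC-Bayesian bound, and they close by asking for tighter bounds. Their proposal raises two questions. How much data can be saved by dispensing with a held-out set? Do PAC-Bayesian bounds deliver those savings?

We answer both in the worst case, for improvements of fixed size. The saving is at most a constant factor when importance weights are smaller than the sample size. It becomes polynomial when they are polynomially larger, as happens with slates. The PAC-Bayesian bounds miss this saving. For example, on slates of length $s$, we certify an improvement of $0.09$ from $O(\sqrt s)$ interactions. Those bounds, and every held-out procedure, need $\Omega(s/\log s)$.

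## 2 Preliminaries

### 2.1 Setting

A *problem* consists of finite sets of contexts and actions, a known logging policy $\pi_0>0$, and a set $\mathcal Y$ of possible rewards with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. The reward $r=-c$ is the negative of the cost. We put
$$\omega=\max_{x,a}1/\pi_0(a|x),$$
so $\omega=K$ for uniform logging on $K$ actions. The problem has *$b$-bit costs* if $|\mathcal Y|\le2^b$.

An *environment* $\mathcal E=(\nu,q)$ specifies a context law $\nu$ and reward laws $q(\cdot|x,a)$ on $\mathcal Y$, with means $\mu(x,a)$. As in Sakhi et al. (2024), rewards may be random. The log $\mathcal D_n=(x_i,a_i,r_i)_{i\le n}$ is i.i.d., with $a_i\sim\pi_0(\cdot|x_i)$. The risk and the improvement of a policy are
$$R(\pi)=-\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[\mu(x,a)],\qquad \mathcal I(\pi)=R(\pi_0)-R(\pi).$$

### 2.2 Related Work: Certifying a Policy

London and Sandler (2019) and SAC derived PAC-Bayesian bounds for clipped importance weighting. Sakhi et al. (2024) tightened them with logarithmic smoothing. In supervised learning, Foong et al. (2021) study how PAC-Bayesian bounds compare with test set bounds.

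For a target policy fixed in advance, Wang (2026) identifies the optimal rate of sequential certification. That rate is limited by coverage and is attained by a betting martingale.

Another line of work shows that some questions about good policies are easier than finding one. Kong and Valiant (2018) estimate explained variance from $O(\sqrt d)$ samples in dimension $d$. Kong, Valiant and Brunskill (2020) use this to estimate the optimal value of a linear bandit, without producing a policy. Bastani, Bastani and Chen (2026) separate detecting an improving policy from finding one, for a restricted class of algorithms.

**Limitations.** These off-policy bounds are compared with one another, and not with all valid certificates. The optimality theory for a fixed target does not cover a target that depends on the log. The sublinear value estimates assume a model and certify no particular policy. We know of no earlier polynomial separation between held-out and unrestricted certificates of improvement, and of no general limit on such a separation.

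### 2.3 Three Kinds of Guarantee

A **certifier** of size $n$ is a possibly randomized map from $\mathcal D_n$ to a policy $\hat\pi$ and a number $\hat L\in[-1,1]$. It is *$\delta$-valid* if in every environment
$$\mathbb P\big(\hat L>\mathcal I(\hat\pi)\big)\le\delta.\tag{1}$$
One deploys $\hat\pi$ when $\hat L>0$. Formulas for $\hat L$ are always clipped to $[-1,1]$.

A **held-out procedure** of size $N$ receives two independent logs of size $N$. It computes $\hat\pi$ from the first log and a random seed, and $\hat L$ from everything. At level $\delta$, it must satisfy (1) over the second log, for every fixed value of the first log and the seed. This allows any learner, any tuning within the first log, and any validation method, including those that use a fitted reward model.

The third notion captures bounds proved by multiplying one-step exponential moments. Call a log *$\eta$-flat* if contexts and actions are drawn as usual, while each reward has conditional mean in $[\frac12-\eta,\frac12+\eta]$ given the past and $(x_i,a_i)$. The reward law may otherwise depend on the past in any way. No policy gains more than $2\eta$ in any round of such a log. A statistic $\hat L$ is **drift-proof** at level $\delta$ if $\mathbb P(\hat L>2\eta)\le\delta$ for every $\eta\in[0,\frac12]$ and every $\eta$-flat log.

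All our hard environments have $R(\pi_0)=-\frac12$, and we give this value to the competing methods for free.

**Proposition 2.1.** *Let $\mathcal{UB}$ be one of the bounds $\mathcal{LS}$, $\mathcal C$, $\mathcal{CBB}^\xi$ of SAC, or the PAC-Bayesian logarithmic smoothing bound of Sakhi et al. (2024). For any prior and any parameters, the guaranteed improvement $-\frac12-\inf_Q\mathcal{UB}(\pi_Q)$ is drift-proof at the level $\delta$ of the bound. The prior and parameters may be fitted on a separate initial part of the log.*

The proof is in Appendix A.2. Our question can now be stated.

> A certifier guarantees some improvement from $n$ interactions. How many interactions may a held-out procedure need to guarantee the same improvement, up to a fixed error?

**Contributions.** The answer is, up to logarithms,
$$N^\star(n,\omega,b)=\min\{n^2b,\ n+\sqrt{n\omega}\}.$$

- We give a certificate that is valid in every environment and can succeed for very poorly covered policies (Section 3).
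- We prove that held-out and drift-proof methods can need about $N^\star$ interactions to compete with it (Section 4).
- We prove that $O(N^\star)$ interactions always suffice for a held-out procedure to match any certifier (Section 5).

## 3 Motivating Replay

SAC show that any policy is a mixture of deterministic decision rules. We apply this to the logger and write $\pi_0=\pi_P$: in round $i$ it draws $\theta_i\sim P$ and plays $a_i=d_{\theta_i}(x_i)$. If $\theta_i$ was not recorded, we draw it from $P$ conditioned on $d_\theta(x_i)=a_i$, which gives the same joint law. For uniform logging we use constant rules, so that $\theta_i=a_i$.

Let $V(\theta)=\mathbb E[r\mid\theta]=-R(d_\theta)$. The **replay posterior** is
$$\hat Q=\frac1n\sum_{i=1}^n\big[r_i\,\delta_{\theta_i}+(1-r_i)\,P\big].$$
It picks a past round and repeats its rule with probability equal to its reward. Otherwise it follows the logger. Its improvement satisfies
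$$\mathcal I(\pi_{\hat Q})=\frac1n\sum_{i=1}^nr_i\big(V(\theta_i)-\mathbb E_PV\big),\qquad\mathbb E\,\mathcal I(\pi_{\hat Q})=\operatorname{Var}_P(V).\tag2$$
The rule is a form of Robbins' (1952) win-stay rule. The identity is the classical one behind reward-weighted updates (Price, 1970; Dayan and Hinton, 1997).

Replay is usually regarded as overfitting, and $\mathcal{KL}(\hat Q\|P)=\infty$ if $P$ is Gaussian and some reward is positive. However, (2) is an average of bounded i.i.d. terms. We cannot observe these terms, but we can bound their common mean from below.

Write $z=(\theta,r)$. A symmetric kernel $k$ is a **witness of size $s$** if, for every law of $z$ with $\theta\sim P$ and $r\in[0,1]$, two independent copies satisfy
$$\mathbb E\,k(z,z')\le\operatorname{Var}_P(V),\qquad\operatorname{Var}\big(\mathbb E[k\mid z]\big)\le2,\qquad\operatorname{Var}(k)\le s.$$
Let $U$ be the average of $k(z_i,z_j)$ over pairs $i<j$, and put $\Gamma(m)=12/m+5s/m^2$.

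**Proposition 3.1.** *For any witness of size $s$, any $n\ge2$ and any environment, with probability at least $1-\delta$,*
$$\mathcal I(\pi_{\hat Q})\ge U-\sqrt{\Gamma(n)/\delta}.$$
*If $\psi(\theta)\in\mathbb R^s$ satisfies $\mathbb E_P\psi=0$ and $\mathbb E_P\psi\psi^\top\preceq I$, then a witness of size $s$ is*
$$k(z,z')=(r-\tfrac12)(r'-\tfrac12)\langle\psi(\theta),\psi(\theta')\rangle.\tag3$$

Kernel (3) is that of Kong and Valiant (2018). Through (2), it becomes a guarantee for an explicit policy. For SAC's Gaussian prior $P=\mathcal N(\theta_0,I)$, one can take $\psi(\theta)=\theta-\theta_0$.

Replay can also be run separately in each context. Let $n$ be even, and let $m_x$ count the visits to $x$ in the first half of the log. Call $x$ *active* if $m_x\ge2$. At an active context, let $\hat\pi$ replay these $m_x$ rounds, and let $U_x$ be their U-statistic. Elsewhere, let $\hat\pi$ follow $\pi_0$. Let $\hat\nu$ be the empirical law of the contexts in the second half.

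**Proposition 3.2.** *In any environment, with probability at least $1-\delta$,*
$$\mathcal I(\hat\pi)\ge\sum_{x\text{ active}}\hat\nu_xU_x-\sqrt{\frac2\delta\sum_{x\text{ active}}\hat\nu_x^2\,\Gamma(m_x)}-2\sqrt{\frac{\ln(2/\delta)}n}.$$

Both propositions are proved in Appendix A.1. They hold for arbitrary reward laws on $[0,1]$, and the certificates take $O(n^2)$ kernel evaluations.

## 4 Separation Analysis

### 4.1 Bounds for slates

Take one context, actions $a\in\{\pm1\}^s$, uniform logging and binary rewards. Consider the environments
$$\mu_v(a)=\tfrac12\big(1+\sin\langle v,a\rangle\big),\qquad v\in\{\pm s^{-1/2}\}^s.\tag4$$

**Theorem 4.1.** *Fix $\delta,\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $s$:*

1. *If $n\ge C\sqrt s$, Proposition 3.1 with $\psi(a)=a$ certifies an improvement of at least $0.09$ with probability at least $1-\delta$, for every $v$.*
2. *If $N\le cs/\ln s$, every held-out or drift-proof $\hat L$ of size $N$ and level $\delta$ satisfies $\mathbb P(\hat L>\varepsilon)\le\delta+\varepsilon$ for some $v$.*

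The proof is in Appendix A.4. The competitor knows the family (4) and may output any policy. Its difficulty is that the slates it can recognize as good are too rare to appear in a second log.

### 4.2 Going beyond slates

The example has exponentially many actions and one bit of feedback. The next result gives the dependence on both. Put $b_n=b$ if $b\ge6\log_2n$, and $b_n=1/\ln n$ otherwise.

**Theorem 4.2.** *Fix $\delta,\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ with the following property. For all integers $n\ge n_0$, $K\ge n$ and $b\ge1$, there are a problem with $b$-bit costs and uniform logging on at most $K$ actions, and a finite family of its environments, such that:*

1. *With one fixed witness and $n$ interactions, Proposition 3.2 certifies an improvement of at least $1/25$ with probability at least $1-\delta$, in every member of the family.*
2. *If $N\le c\min\{n^2b_n,\sqrt{nK}\}$, every held-out or drift-proof $\hat L$ of size $N$ and level $\delta$ satisfies $\mathbb P(\hat L>\varepsilon)\le\delta+\varepsilon$ in some member.*

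The proof is in Appendix A.5. For large $b$ it adapts Blom's (1984) key distribution scheme. Two rewards can be checked for consistency, and passing such checks shows that rewards are nearly noiseless. Yet predicting a new reward takes order $b$ observations.

Fixing $n$ and letting $b$ and $K$ grow shows that **for real-valued costs, no function of $n$ bounds the price of holding out.**

## 5 Restricting to Held-Out Procedures

No certifier can achieve a substantially larger separation. The following comparison holds environment by environment, and does not depend on the number of contexts.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Consider any problem with $b$-bit costs and any $\delta$-valid certifier $(\hat\pi,\hat L)$ of size $n$. For all $\varepsilon,\delta'\in(0,\frac12]$, there is a held-out procedure $(\tilde\pi,\tilde L)$ of level $\delta'$ and size*
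$$N\le C\,\varepsilon^{-3}\ln(1/\delta')\;N^\star(n,\omega,b)$$
*such that, in every environment,*
$$\mathbb E\,\tilde L\ge\mathbb E\max(\hat L,0)-2\delta-\varepsilon.$$

The proof is in Appendix A.6. Validity forces the *average* output of a certifier to earn its gain at importance weights of order $n$, even if each individual output is badly covered. It remains to learn this average. Averaging independent runs, as in bagging (Breiman, 1996), gives the term $n+\sqrt{n\omega}$. Running the certifier in a surrogate environment gives the term $n^2b$.

Theorems 4.2 and 5.1 give three regimes at fixed accuracy and confidence.

| Largest weight | Interactions needed to match a certifier of size $n$ |
|---|---|
| $\omega\le n$ | $O(n)$ |
| $n\le\omega\le n^3b^2$ | $\tilde\Theta(\sqrt{n\omega})$ |
| $\omega\ge n^3b^2$ | $\tilde\Theta(n^2b)$ |

The hidden factor is $O(\log^2n)$ in general and $O(\log n)$ for binary costs. It is constant if $b\ge6\log_2n$ or $\omega\le n^3/\ln^2n$.

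## 6 Conclusion

Learning and certifying on the same log can save a polynomial amount of data, and we have determined how much. This supports the strategy advocated by SAC, but the saving requires a different kind of bound. Any certificate that attains it must use the stability of rewards over time, since it cannot be drift-proof.

Our results are worst-case and concern improvements of fixed size. Replay needs a suitable witness to have power, and one of the learners behind Theorem 5.1 is not explicit. The logarithmic gap for small $b$ and the sharp dependence on $\varepsilon$ and $\delta$ remain open.

## References

- Bastani, H., Bastani, O., Chen, S. (2026). A hierarchy of policy learning problems. arXiv:2607.03385.
- Blom, R. (1984). An optimal class of symmetric key generation systems. *EUROCRYPT*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*.
- Breiman, L. (1996). Bagging predictors. *Machine Learning*.
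- Dayan, P., Hinton, G. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*.
- Foong, A., Bruinsma, W., Burt, D., Turner, R. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*.
- Germain, P., Lacasse, A., Laviolette, F., Marchand, M., Roy, J.-F. (2015). Risk bounds for the majority vote. *JMLR*.
- Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kong, W., Valiant, G., Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- London, B., Sandler, T. (2019). Bayesian counterfactual risk minimization. *ICML*.
- Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*.
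- Price, G. (1970). Selection and covariance. *Nature*.
- Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the AMS*.
- Sakhi, O., Alquier, P., Chopin, N. (2023). PAC-Bayesian offline contextual bandits with guarantees. *ICML*. arXiv:2210.13132.
- Sakhi, O., Aouali, I., Alquier, P., Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Thomas, P., Theocharous, G., Ghavamzadeh, M. (2015). High confidence policy improvement. *ICML*.
- Vershynin, R. (2018). *High-Dimensional Probability*.
- Wang, R. (2026). The certification exponent: instance-optimal sequential certification of policy improvement from history-dependent logs. arXiv:2610.24345.

## A DISCUSSIONS AND PROOFS

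Besides textbook inequalities, we use four known facts.

- **(F1)** Let $\phi$ be uniform on $\{\pm1\}^s$, and let $\phi^{(l)}$ be $\phi$ with coordinate $l$ flipped. If $\sum_l(F(\phi)-F(\phi^{(l)}))^2\le D$ everywhere, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/D}$ (Boucheron et al., 2013, Theorem 5.3).
- **(F2)** There is an absolute $C$ such that $M\ge Cs$ independent uniform vectors in $\{\pm1\}^s$ satisfy $M^{-1}\sum_h\phi_h\phi_h^\top\preceq\frac98I$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$ (Chernoff's bound).
- **(F4)** The mean $\bar X$ of $N$ independent Bernoulli$(p)$ variables satisfies $\mathbb E\,e^{N\,\mathrm{kl}(\bar X\|p)}\le2\sqrt N$ (Maurer, 2004; Germain et al., 2015).

### A.1 Proofs of Propositions 3.1 and 3.2

Consider $m\ge2$ rounds. The variance formula for U-statistics gives
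$$\operatorname{Var}U=\frac{4(m-2)\operatorname{Var}(\mathbb E[k\mid z])+2\operatorname{Var}k}{m(m-1)}\le\frac8m+\frac{4s}{m^2}.$$
The terms of (2) lie in $[-\mathbb E_PV,\,1-\mathbb E_PV]$, so $\mathcal I=\mathcal I(\pi_{\hat Q})$ has variance at most $1/(4m)$. Therefore
$$\mathbb E[U-\mathcal I]\le0,\qquad\operatorname{Var}(U-\mathcal I)\le\tfrac54\operatorname{Var}U+5\operatorname{Var}\mathcal I\le\Gamma(m).\tag5$$
Chebyshev's inequality gives the bound of Proposition 3.1.

For kernel (3), put $g=\mathbb E[(r-\frac12)\psi]$. For each unit vector $u$,
$$\langle u,g\rangle=\operatorname{Cov}(V,\langle u,\psi\rangle)\le\sqrt{\operatorname{Var}V}.$$
Hence $\mathbb Ek=\|g\|^2\le\operatorname{Var}V\le\frac14$. Next, $\mathbb E[k\mid z]=(r-\frac12)\langle\psi,g\rangle$ has second moment at most $1/16$. Finally, $\mathbb Ek^2\le\operatorname{tr}[(\mathbb E\psi\psi^\top)^2]/16\le s$.

For Proposition 3.2, let $\mathcal I_x\in[-1,1]$ be the improvement of $\hat\pi$ at $x$. It is zero at inactive contexts, and $\mathcal I(\hat\pi)=\sum_x\nu_x\mathcal I_x$. Given all the contexts, the variables $U_x-\mathcal I_x$ for active $x$ are independent and satisfy (5). By Chebyshev's inequality, $\sum_{x\text{ active}}\hat\nu_x(U_x-\mathcal I_x)$ exceeds the first penalty with probability at most $\delta/2$. Given the first half of the log, Hoeffding's inequality shows that $\sum_x(\hat\nu_x-\nu_x)\mathcal I_x$ exceeds the second penalty with probability at most $\delta/2$. ∎

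### A.2 Proof of Proposition 2.1

Condition on any initial part of the log, and let $\rho$ be the prior of the bound. Put $\beta=\frac12+\eta$. It suffices to prove that $\mathbb P(\inf_Q\mathcal{UB}(\pi_Q)<-\beta)\le\delta$ on an $\eta$-flat log of size $N$.

We use the usual change of measure. If $\mathbb Ee^{F(\theta)}\le1$ for every $\theta$, then with probability at least $1-\delta$,
$$\mathbb E_QF\le\mathcal{KL}(Q\|\rho)+\ln(1/\delta)\quad\text{for all }Q.\tag6$$
For a rule $\theta$ and clipping level $\tau$, write $o_i=\mathbf 1\{d_\theta(x_i)=a_i\}$, $p_i=\pi_0(d_\theta(x_i)|x_i)$ and $\bar p_i=\max(p_i,\tau)$.

**Logarithmic smoothing.** Let
$$F=\sum_i\ln\frac{1+\lambda o_ir_i/p_i}{1+\lambda\beta}.$$
Each ratio has conditional mean at most one. For this $F$, inequality (6) says exactly that the bound is at least $-\beta$.

**The bounds $\mathcal C$ and $\mathcal{LS}$.** The variables $t_i=\tau o_ir_i/\bar p_i$ lie in $[0,1]$ and have conditional means at most $p=\tau\beta$. Let $\bar t$ be their average, and put
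$$\Phi(u)=\sup_{\lambda>0}\big[\lambda u-\ln(1-p+pe^\lambda)\big]\le\mathrm{kl}(u\|p).$$
Rearranging $\mathcal C(\pi_Q)<-\beta$ gives $N\,\mathbb E_Q\Phi(\bar t)>\mathcal{KL}(Q\|\rho)+\ln(2\sqrt N/\delta)$.

The function $e^{N\Phi}$ is convex and nondecreasing. Replacing $t_N,\dots,t_1$ in turn by independent Bernoulli$(p)$ variables therefore cannot decrease $\mathbb Ee^{N\Phi(\bar t)}$. By (F4), we may apply (6) to $F=N\Phi(\bar t)-\ln(2\sqrt N)$. This handles $\mathcal C$, and SAC prove that $\mathcal{LS}\ge\mathcal C$.

**The bound $\mathcal{CBB}^\xi$.** Use SAC's constants $l_\xi,b_\xi$, their function $g$ and their grid $\Lambda$. Put
$$G_i=\xi+\frac{o_i(c_i-\xi)}{\bar p_i}-\xi\Big(1-\frac{p_i}{\bar p_i}\Big),\qquad A_i=\lambda\, l_\xi\, g(\lambda b_\xi)\frac{p_i}{\bar p_i^2}.$$
Dropping nonnegative terms from the bound gives
$$\mathcal{CBB}^\xi(\pi_Q)\ge\min_{\lambda\in\Lambda}\Big\{\frac1N\mathbb E_Q\sum_i(G_i+A_i)+\frac{\mathcal{KL}(Q\|\rho)+\ln(|\Lambda|/\delta)}{\lambda N}\Big\}.$$
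Let $\mathbb E_i$ condition on the past and $x_i$. Then $\mathbb E_iG_i$ is $p_i/\bar p_i$ times a conditional mean cost, so $\mathbb E_iG_i\ge-\beta$. Also $\mathbb E_iG_i-G_i\le b_\xi$, and the conditional variance of $G_i$ is at most $l_\xi p_i/\bar p_i^2$. Bernstein's moment bound gives $\mathbb E_ie^{-\lambda(\beta+G_i+A_i)}\le1$. Apply (6) to $F=-\lambda\sum_i(\beta+G_i+A_i)$, at level $\delta/|\Lambda|$ for each $\lambda$. ∎

### A.3 Unpredictable rewards cannot be validated

Draw the environment from a prior on a finite family with a common context law. Let $\hat\mu_t=\mathbb E[\mu\mid\mathcal D_t]$. For $\eta\in(0,\frac12)$, put
$$p_t=\mathbb P\big(|\hat\mu_t(x_{t+1},a_{t+1})-\tfrac12|>\eta\big).$$
Probabilities here include the draw of the environment.

**Lemma A.1.** *Suppose that $\sum_{t<T}p_t\le\eta$ and $1\le N\le\eta^3T/8$. Then every held-out or drift-proof $\hat L$ of size $N$ and level $\delta$ satisfies*
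$$\mathbb P(\hat L>2\sqrt\eta)\le\delta+3\sqrt\eta.$$

**Proof for drift-proof statistics.** Averaged over the prior, the log is a process whose conditional mean rewards are $\hat\mu_t(x_{t+1},a_{t+1})$. From the first round in which this mean leaves $[\frac12-\eta,\frac12+\eta]$, replace all rewards by fair coins. The new log is $\eta$-flat, and it differs from the old one with probability at most $\eta$. Thus $\mathbb P(\hat L>2\eta)\le\delta+\eta$.

**Proof for held-out procedures.** Put $w=\hat\pi/\pi_0$, $W=N/\eta$ and $\mathcal H=\{w>W\}$. Let $\mathbb E_0$ integrate over a fresh logged pair $(x,a)$. Since $\mathbb E_0w=1$, the set $\mathcal H$ has logging probability at most $1/W$.

Fix the environment, the first log and the seed. Replace the rewards on $\mathcal H$ by fair coins. In this modified environment, the improvement of $\hat\pi$ is
$$Z=\mathbb E_0\big[(w-1)(\mu-\tfrac12)\mathbf 1_{\mathcal H^c}\big].$$
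The law of the second log changes by at most $N/W=\eta$ in total variation. Conditional validity in the modified environment therefore gives
$$\mathbb P(\hat L>Z)\le\delta+\eta.\tag7$$

To bound $Z$, choose an integer $t\in[T/2,T)$ with $p_t\le3\eta/T$. For the analysis only, extend the first log to length $t$. Let $\mathcal G$ be generated by this extended log and the seed.

Average $(w-1)(r-\frac12)\mathbf 1_{\mathcal H^c}$ over the $t-N\ge T/4$ added rounds. This is a $\mathcal G$-measurable estimate of $Z$ with mean squared error at most
$$\frac{W+1}{4(t-N)}\le\frac{2W}T\le\eta^2.$$
Conditional expectation minimizes mean squared error, so $\mathbb E|Z-\mathbb E[Z\mid\mathcal G]|\le\eta$.

Moreover, $\mathbb E[Z\mid\mathcal G]=\mathbb E_0[(w-1)(\hat\mu_t-\frac12)\mathbf 1_{\mathcal H^c}]$. We have $\mathbb E_0|w-1|\le2$, and $|w-1|\le W$ outside $\mathcal H$. Hence
$$\mathbb E\big|\mathbb E[Z\mid\mathcal G]\big|\le2\eta+Wp_t/2\le3\eta.$$
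So $\mathbb E|Z|\le4\eta$ and $\mathbb P(Z>2\sqrt\eta)\le2\sqrt\eta$. Combine this with (7). ∎

In the next two subsections we take $\eta=\varepsilon^2/9$. The lemma then gives $\mathbb P(\hat L>\varepsilon)\le\delta+\varepsilon$ in at least one member of the family.

### A.4 Proof of Theorem 4.1

Put $\ell=\lfloor\eta^2s/(48\ln s)\rfloor$, with $s$ large enough that $\ell\ge1$.

**Lemma A.2.** *Draw $v$ uniformly from $\{\pm s^{-1/2}\}^s$. Observe binary rewards with means (4) in at most $\ell$ rounds, at fixed sign vectors. Let $\phi$ be an independent uniform sign vector. The posterior mean of $\mu_v(\phi)$ is within $\eta$ of $\frac12$, except with probability at most $2^{-\ell}+2s^{-3}$.*

**Proof.** Reward strings of marginal probability below $4^{-\ell}$ have total probability at most $2^{-\ell}$. Fix any other string. The posterior then has density at most $4^\ell$ with respect to the prior.

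For a unit vector $u$, the variable $\sqrt s\langle v,u\rangle$ is 1-sub-Gaussian under the prior, so $\mathbb E\,e^{s\langle v,u\rangle^2/4}\le\sqrt2$. Jensen's inequality gives
$$\mathbb E_{\rm post}\langle v,u\rangle^2\le\frac4s\ln(4^\ell\sqrt2)\le\frac{7\ell}s.\tag8$$
The function $F(\phi)=\mathbb E_{\rm post}\sin\langle v,\phi\rangle$ is odd, so it has mean zero. Taylor's formula gives
$$\big|F(\phi)-F(\phi^{(l)})-2\phi_l\,\mathbb E_{\rm post}[v_l\cos\langle v,\phi\rangle]\big|\le2/s.$$
By (8), the vector $\mathbb E_{\rm post}[v\cos\langle v,\phi\rangle]$ has norm at most $\sqrt{7\ell/s}$. Therefore
$$\sum_l\big(F(\phi)-F(\phi^{(l)})\big)^2\le\big(2\sqrt{7\ell/s}+2/\sqrt s\big)^2\le64\ell/s.$$
By (F1), $\mathbb P(|F|>2\eta)\le2e^{-\eta^2s/(16\ell)}\le2s^{-3}$. ∎

Take $T=\ell$. Then $\sum_{t<T}p_t\le\ell(2^{-\ell}+2s^{-3})\le\eta$ for large $s$, and Lemma A.1 proves part 2.

For part 1, the law of $Z=\langle v,a\rangle$ does not depend on $v$, and
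$$\mathbb E[Z\sin Z]=\sqrt s\,\sin(s^{-1/2})\cos^{s-1}(s^{-1/2})\longrightarrow e^{-1/2}>0.606.\tag9$$
Thus $\mathbb Ek=\|g\|^2\ge\langle v,g\rangle^2=\frac14(\mathbb E[Z\sin Z])^2\ge0.091$ for large $s$. Since $\operatorname{Var}U\le\Gamma(n)$, and $\Gamma(n)$ is arbitrarily small when $C$ is large, Chebyshev's inequality concludes. ∎

### A.5 Proof of Theorem 4.2

Discarding at most three rounds, assume that $4$ divides $n$. We use two families. Both have $S=n/4$ equally likely contexts, and a witness of size at most $c_0n$ with $\mathbb Ek\ge0.08$ in every context. Here $c_0\le\frac12$ is a small constant depending on $\delta$.

**These properties imply part 1.** Each $m_x$ is Binomial$(n/2,4/n)$. By bounded differences, the fraction of active contexts tends in probability to $1-3e^{-2}>0.59$. By Hoeffding's inequality, so does their $\hat\nu$-mass.

Given the contexts, $\sum_{x\text{ active}}\hat\nu_xU_x$ therefore has mean at least $0.047$, with probability tending to one. Its conditional variance is at most $\Delta=\sum_{x\text{ active}}\hat\nu_x^2\Gamma(m_x)$, and
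$$\mathbb E\Delta\le\Gamma(2)\Big(\frac1S+\frac2n\Big)\le\frac{36}n+8c_0.$$
For small $c_0$ and large $n$, Markov's and Chebyshev's inequalities show that the certificate is at least $0.04$ with probability at least $1-\delta$.

**Plan for part 2.** In both families the actions form at least $K/4$ pairs, whose two members have mean rewards summing to one. In particular $R(\pi_0)=-\frac12$.

Call a round *fresh* if its pair has not yet been played in its context. Round $t+1$ fails to be fresh with probability at most $16t/(nK)$. These probabilities sum to at most $\eta/4$ over $t<T$, provided that
$$T\le T_0:=\sqrt{\eta nK/32}.$$
We draw public features at random and show that $\sum_{t<T}p_t$ has expectation at most $\eta/2$ over this draw. The sum is then at most $\eta$ with probability at least $\frac12$. The witness will have the required properties with probability at least $0.8$. We fix features for which both events hold, and apply Lemma A.1.

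**Binary rewards.** Let $s=\lfloor c_0n\rfloor$ and $M=\lfloor K/2\rfloor$. Draw $\phi_1,\dots,\phi_M$ independently and uniformly from $\{\pm1\}^s$. The action $a=(h,\sigma)\in[M]\times\{\pm1\}$ has feature $\phi(a)=\sigma\phi_h$. The environments are
$$\mu(x,a)=\tfrac12\big(1+\sin\langle v_x,\phi(a)\rangle\big),$$
with the $v_x$ independent and uniform on $\{\pm s^{-1/2}\}^s$ under the prior.

*The witness.* If $c_0$ is small, then $M/s$ is large. With probability at least $0.8$, both the conclusion of (F2) and the following hold:
$$\frac1M\sum_h\langle v,\phi_h\rangle\sin\langle v,\phi_h\rangle\ge0.6\quad\text{for all }v\in\{\pm s^{-1/2}\}^s.$$
Indeed, the summands have the mean (9), and they are sub-Gaussian with an absolute constant because $|Z\sin Z|\le|Z|$. A union bound over the $2^s$ vectors gives the display with probability at least $0.9$. Kernel (3) with $\psi=\sqrt{8/9}\,\phi$ is then a witness of size $s$, and $\mathbb Ek\ge\frac89(0.3)^2=0.08$.

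*Unpredictability.* Take $\ell$ as in A.4 and $T=\lfloor\min\{S\ell/6,T_0\}\rfloor\le n^2$. By (F3), for $t<T$, the context of round $t+1$ has been visited more than $\ell$ times with probability at most $2^{-\ell}$.

The posterior of $v_x$ depends only on the features and rewards seen at $x$. In a fresh round, the new feature is uniform and independent of these. By Lemma A.2, the expectation of $\sum_{t<T}p_t$ is at most
$$\eta/4+n^2\big(2\cdot2^{-\ell}+2s^{-3}\big)\le\eta/2$$
for large $n$. This proves part 2 for $N\le c\min\{n^2/\ln n,\sqrt{nK}\}$, which covers the cases $b<6\log_2n$ and $K\le n^2$.

**Many-bit rewards.** Now let $K>n^2$ and $b\ge6\log_2n$. Replace $b$ by $\min\{b,\lfloor\sqrt{K/n}\rfloor\}$. For large $n$, this preserves both the condition $b\ge6\log_2n$ and the value of $\min\{n^2b,\sqrt{nK}\}$.

Put $J=\lfloor c_0n/3\rfloor$ and $M=\lfloor K/(2J)\rfloor\ge b^2$. Draw $u_1,\dots,u_M$ independently and uniformly from $\mathbb F_2^b$, and let $\gamma=1/250$. For large $n$, Hoeffding's inequality and a union bound give, with probability at least $0.8$,
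$$\Big|\frac1M\sum_h(-1)^{f\cdot u_h}\Big|\le\gamma\quad\text{for all }f\in\mathbb F_2^b\setminus\{0\}.\tag{10}$$
For $y\in\mathbb F_2^b$, let $\operatorname{val}(y)=\sum_l\alpha_ly_l\in[0,1]$, where $\alpha_l=2^{l-1}/(2^b-1)$. Let $\mathcal Y$ be the range of this map.

Actions are triples $(j,h,\sigma)\in[J]\times[M]\times\mathbb F_2$, paired by $\sigma$. An environment is a collection of symmetric matrices $\Theta_{x,j}\in\mathbb F_2^{b\times b}$, independent and uniform under the prior. The reward is
$$r=\operatorname{val}(\Theta_{x,j}u_h+\sigma\mathbf 1).$$

*The witness.* Given $z=((j,h,\sigma),r)$, write $u=u_h$. If $r\in\mathcal Y$, decode $y=\operatorname{val}^{-1}(r)+\sigma\mathbf 1$. Let $\chi(z,z')=(-1)^{u\cdot y'+u'\cdot y}$ when both rewards lie in $\mathcal Y$, and $\chi=0$ otherwise. Define
$$k(z,z')=\tfrac12(r-r')^2-1-\tfrac\gamma2+J\,\mathbf 1\{j=j'\}\,\chi(z,z').$$
Consider *arbitrary* reward laws on $[0,1]$. The variable $\mathbb E[k\mid z]$ lies in an interval of length $5/2$, so its variance is below $2$. Also $\operatorname{Var}k\le\frac18+2J\le c_0n$.

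To bound the mean, condition on both observations having index $j$, and let $\chi_j$ be the conditional mean of $\chi$. Let $r''$ be a second, independent reward for the action $a$ of $z$. By the Cauchy–Schwarz inequality,
$$\chi_j^2\le\mathbb E\Big[\big(\mathbb E[\mathbf 1\{r\in\mathcal Y\}(-1)^{u'\cdot y}\mid a,u']\big)^2\Big]=\mathbb E\big[\mathbf 1\{r,r''\in\mathcal Y\}(-1)^{u'\cdot(y+y'')}\big].$$
By (10), the right side is at most $\mathbb P(r=r''\mid j)+\gamma$. Since $\chi_j^2\ge2\chi_j-1$,
$$\mathbb E\operatorname{Var}(r\mid a)\le\tfrac12\mathbb P(r\ne r'')\le1+\frac\gamma2-\frac1J\sum_j\chi_j.$$
Hence $\mathbb Ek\le\operatorname{Var}r-\mathbb E\operatorname{Var}(r\mid a)=\operatorname{Var}_P(V)$, and $k$ is a witness.

In our family, symmetry of $\Theta_{x,j}$ gives $\chi=1$ whenever the contexts agree and $j=j'$. In each context, $r$ has mean $\frac12$ and
$$\operatorname{Var}r=\frac14\sum_{l,l'}\alpha_l\alpha_{l'}\,\mathbb E(-1)^{y_l+y_{l'}}\ge\frac14\Big(\sum_l\alpha_l^2-\gamma\Big)\ge\frac1{12}-\frac\gamma4.$$
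Here we used (10), since $y_l+y_{l'}$ is linear in $u$ for each $j$. Thus $\mathbb Ek\ge\frac1{12}-\frac34\gamma>0.08$.

*Unpredictability.* Take $T=\lfloor\min\{SJb/12,T_0\}\rfloor$. By (F3), for $t<T$, the cell $(x,j)$ of round $t+1$ has been visited more than $b/2$ times with probability at most $2^{-b/2}$.

Suppose it has not, and that the round is fresh. Let $\mathcal S$ be the span of the features already seen in this cell. The new feature $u$ belongs to $\mathcal S$ with probability at most $2^{-b/2}$. The same holds for each of the $b$ coordinate vectors, because every nonempty sum of independent uniform vectors is uniform.

Suppose that none of these $b+1$ vectors lies in $\mathcal S$, and fix $l$. In $\mathbb F_2^b/\mathcal S$, the images of $u$ and of the $l$-th coordinate vector are nonzero, hence equal or linearly independent. So there is $f\perp\mathcal S$ with $f\cdot u=f_l=1$. The involution $\Theta_{x,j}\mapsto\Theta_{x,j}+ff^\top$ preserves all past rewards and flips digit $l$ of the new reward. Every digit is therefore a fair coin under the posterior, and the posterior mean reward is exactly $\frac12$.

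Since $T\le n^2b\le2^{b/3}b$, the expectation of $\sum_{t<T}p_t$ is at most
$$\eta/4+b(b+2)2^{-b/6}\le\eta/2$$
for large $n$. This proves part 2 for $N\le c\min\{n^2b,\sqrt{nK}\}$. ∎

### A.6 Proof of Theorem 5.1

Replace the output by $(\pi_0,0)$ whenever $\hat L<0$. This preserves validity, so assume $\hat L\in[0,1]$. For each environment, put $G(\mathcal E)=\mathbb E_{\mathcal E}\hat L$ and $\bar\pi_{\mathcal E}=\mathbb E_{\mathcal E}\hat\pi$. For $W\ge1$, define the clipped improvement
$$\mathcal I^W_{\mathcal E}(\pi)=\mathbb E_{x\sim\nu}\sum_a\big(\min\{\pi(a|x),W\pi_0(a|x)\}-\pi_0(a|x)\big)\mu(x,a).$$
It is continuous and concave in $\pi$, and at most $\mathcal I_{\mathcal E}(\pi)$.

**Step 1: clipped improvement can be validated.** Fix $\pi$ and let $w=\pi/\pi_0$. On the second log, put
$$X_i=r_i\min\{w(x_i,a_i),W\}+1-r_i\in[0,W].$$
These variables have mean $1+\mathcal I^W_{\mathcal E}(\pi)$ and second moment at most $2W$. Let $\tilde L$ be $\bar X-1-\varepsilon$, clipped to $[-1,1]$.

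If $N\ge CW\varepsilon^{-2}\ln(1/\delta')$, Bernstein's inequality shows that $\tilde L$ is valid at level $\delta'$. Also $\mathbb E|\bar X-\mathbb E\bar X|\le\varepsilon$, so
$$\mathbb E\tilde L\ge\mathcal I^W_{\mathcal E}(\pi)-2\varepsilon.\tag{11}$$

**Step 2: the average output is covered.** We claim that in every environment
$$\mathcal I^W_{\mathcal E}(\bar\pi_{\mathcal E})\ge G(\mathcal E)-2\delta-2n/W.\tag{12}$$
The set $\mathcal H=\{\bar\pi_{\mathcal E}>W\pi_0\}$ is deterministic and has logging probability at most $1/W$. Let $\mathcal E'$ have reward zero on $\mathcal H$ and agree with $\mathcal E$ elsewhere. Their logs of size $n$ are within $n/W$ in total variation.

Validity in $\mathcal E'$ gives $\mathbb P_{\mathcal E}(\hat L>\mathcal I_{\mathcal E'}(\hat\pi))\le\delta+n/W$. Since $\hat L-\mathcal I_{\mathcal E'}(\hat\pi)\le2$ and improvement is affine in the policy,
$$G(\mathcal E)\le\mathcal I_{\mathcal E'}(\bar\pi_{\mathcal E})+2\delta+2n/W.$$
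Finally, $\mathcal I_{\mathcal E'}(\bar\pi_{\mathcal E})\le\mathcal I^W_{\mathcal E}(\bar\pi_{\mathcal E})$. The terms outside $\mathcal H$ agree, and those on $\mathcal H$ are zero on the left and nonnegative on the right. This proves (12).

**Step 3: the bound $n+\sqrt{n\omega}$.** Let $\tilde\pi$ be the average output of $M=\lceil\sqrt{\omega/n}\rceil$ independent runs of the certifier. This uses at most $n+\sqrt{n\omega}$ rounds. Put $\tilde w=\tilde\pi/\pi_0$, $\bar w=\bar\pi_{\mathcal E}/\pi_0$ and $D=\tilde w-\bar w$. At each $(x,a)$, we have $\mathbb ED=0$, $\mathbb ED^2\le\omega\bar w/M$ and
$$\min\{\tilde w,2W\}\ge\min\{\bar w,W\}+\min\{D,W\}\ge\min\{\bar w,W\}+D-\frac{D^2}{4W}.$$
Multiply by $\mu$ and integrate against the logging law, under which $\bar w$ has mean one. This gives
$$\mathbb E\,\mathcal I^{2W}_{\mathcal E}(\tilde\pi)\ge\mathcal I^W_{\mathcal E}(\bar\pi_{\mathcal E})-\frac{\omega}{4WM}.$$
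Take $W=(n+\sqrt{n\omega})/\varepsilon$. Then (12) gives $\mathbb E\,\mathcal I^{2W}_{\mathcal E}(\tilde\pi)\ge G(\mathcal E)-2\delta-3\varepsilon$.

**Step 4: the bound $n^2b$, for a given prior.** Take $W=n/\varepsilon$, $B=\lceil nb/\varepsilon^2\rceil$ and $T=2nB$. Draw $\mathcal E$ from any finitely supported prior, then draw $T$ rounds from it.

Let $\mathcal F_t$ contain all $T$ contexts, and the actions and rewards of the first $t$ rounds. Define a surrogate environment $\mathcal E_t=(\nu_t,q_t)$, where $\nu_t$ is the empirical law of $x_{t+1},\dots,x_T$ and $q_t=\mathbb E[q\mid\mathcal F_t]$. It is an environment of the same problem, and a symmetric function of $x_{t+1},\dots,x_T$.

We choose $t$ by the entropy argument of Montanari (2008) and Raghavendra and Tan (2012). Let
$$H_t=\mathrm H(r_{t+1}\mid x_{1:T},a_{1:T},r_{1:t})\in[0,b\ln2].$$
By exchangeability, $r_{t+1}$ can be replaced here by any later reward, so $H_t$ is nonincreasing. Hence some $t\in\{0,n,\dots,(B-1)n\}$ satisfies $H_t-H_{t+n}\le b/B$. Fix this $t$.

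Given the contexts, the actions after round $t$ are independent of $\mathcal E$ and of the first $t$ rounds. So, given $(x_{1:T},a_{1:T},r_{1:t})$, each later reward $r_i$ has law $q_t(\cdot|x_i,a_i)$. The expected KL divergence between the joint conditional law of $r_{t+1},\dots,r_{t+n}$ and the product of these marginals is
$$\sum_{j=0}^{n-1}(H_t-H_{t+j})\le nb/B\le\varepsilon^2.$$
By Pinsker's inequality, redrawing these $n$ rewards independently from $q_t$ changes the law of rounds $t+1,\dots,t+n$ by at most $\varepsilon$ in total variation.

By symmetry, the redrawn block has the law of a log from $\mathcal E_t$, except that its contexts are sampled without replacement from $T-t$ positions. Sampling with replacement changes that law by at most $n^2/(T-t)\le\varepsilon$, as in Diaconis and Freedman (1980). Since $\hat L\in[0,1]$,
$$\mathbb E\,G(\mathcal E_t)\ge\mathbb E\,G(\mathcal E)-2\varepsilon.\tag{13}$$

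Now define a learner from the first $T-1$ rounds. To act in context $x$, it sets $x_T=x$, forms $\mathcal E_t$, and plays $\tilde\pi(\cdot|x)=\bar\pi_{\mathcal E_t}(\cdot|x)$. On configurations of prior probability zero it plays $\pi_0$. Since $x_T$ is a fresh context,
$$\mathbb E\,\mathcal I^W_{\mathcal E}(\tilde\pi)=\mathbb E\sum_a\big(\min\{\bar\pi_{\mathcal E_t}(a|x_T),W\pi_0(a|x_T)\}-\pi_0(a|x_T)\big)\mu(x_T,a).$$
Conditioning on $\mathcal F_t$ replaces $\mu$ by the mean of $q_t$. Symmetry then replaces $x_T$ by a draw from $\nu_t$. The right side therefore equals $\mathbb E\,\mathcal I^W_{\mathcal E_t}(\bar\pi_{\mathcal E_t})$. Applying (12) to $\mathcal E_t$, and then (13), gives
$$\mathbb E\big[\mathcal I^W_{\mathcal E}(\tilde\pi)-G(\mathcal E)\big]\ge-2\delta-4\varepsilon.\tag{14}$$

**Step 5: removing the prior.** There are finitely many logs of size $T-1$, so the maps from logs to policies form a compact convex set. For each environment, the payoff $\mathbb E_{\mathcal E}\,\mathcal I^W_{\mathcal E}(\tilde\pi)-G(\mathcal E)$ is continuous and concave on this set.

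By (14) and the minimax theorem, every finite collection of environments admits one learner whose payoff is at least $-2\delta-4\varepsilon$ in all of them. By the finite intersection property, one learner achieves this in every environment. It uses fewer than $T\le4n^2b/\varepsilon^2$ rounds.

Finally, take the learner from Step 3 or Step 5, according to which term attains the minimum in $N^\star$, and validate it as in Step 1. By (11), the total loss is at most $2\delta+6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ proves the theorem. ∎
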